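\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}
\title{Asymptotically Optimal Number of Additive Entropies for Bounding Guessing Entropy With Application to Side-Channel Attack Evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A scalable bound on guessing entropy is one that depends on the key distribution only through a few additive entropies. The number of entropies required for a given accuracy is determined. For keys made of $n$ independent subkeys over a fixed alphabet, $\Theta(\eps^{-2/3}\log n)$ continuous additive entropies are necessary and sufficient to fix the guessing entropy within a factor $1+\eps$, provided $\eps$ is small and $n\ge\eps^{-3}$. With a fixed number $k\ge2$ of them, the best factor is $(\log n)^{1+o(1)}$. For arbitrary distributions on $N$ points, a Massey-like inequality in $O(\eps^{-2/3}\log(N/\eps))$ R\'enyi entropies of complex order is tight within $1+\eps$. For small $\eps$ and $N\ge\eps^{-10}$, this order is optimal among all sums $\sum_i f(p_i)$ with $f$ continuous, and R\'enyi entropies of real order cannot reach it. As an application, $470$ explicit entropies enclose the guessing entropy of any $128$-bit key within $0.1$ bit.
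\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{n} attacker who tries the values of a secret in the order of their probabilities $p_1\ge\dots\ge p_N>0$ makes on average $\E[G(\p)]=\sum_i ip_i$ guesses. This is the guessing entropy of $\p$, which Massey~\cite{massey} bounded from below using the Shannon entropy. T\u{a}n\u{a}sescu, Choudary, Rioul and Popescu~\cite{source} showed that Rioul's inequality~\cite{rioul}
\[
\E[G(\p)]\ge \frac1e\,2^{H(\p)}+\frac12
\]
is asymptotically the best one of the form $a\cdot b^{H(\p)}+c$. Such bounds matter because entropy is additive over independent subkeys, so they can be evaluated on keys far too long to enumerate. The authors of~\cite{source} proposed looking for further results based on other additive entropies.

The main candidates so far have been the R\'enyi entropies $H_\alpha(\p)=\frac1{1-\alpha}\log\sum_ip_i^\alpha$, where $\log$ is to base $2$. In a CHES paper, Choudary and Popescu~\cite{ches} evaluated long keys with the inequalities of Arikan~\cite{arikan} and Bozta\c{s}~\cite{boztas},
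\begin{equation}
\frac{2^{H_{1/2}(\p)}}{1+\ln N}\le\E[G(\p)]\le\frac{2^{H_{1/2}(\p)}+1}{2}.\label{eq:arikan}
\end{equation}
The ratio of the two sides grows linearly with the key length. Sason and Verd\'u~\cite{sason} sharpened these bounds, and B\'eguinot and Rioul~\cite{beguinot} found the optimal lower bound for each single R\'enyi entropy. Other rank statistics are bounded through mutual information in~\cite{rank}. Histogram algorithms~\cite{glowacz} estimate ranks accurately, but they combine subkeys by convolution instead of addition. To our knowledge, it has not been determined how accurate a bound built from several additive entropies can be.

We call \emph{additive entropy} any real function $\Phi$ of a finite positive distribution that is continuous for each support size and satisfies $\Phi(\p\otimes\q)=\Phi(\p)+\Phi(\q)$. No concavity or monotonicity is required. The \emph{gap} of $\Phi=(\Phi_1,\dots,\Phi_k)$ on a class $\mathcal P$ is
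\[
\sup\left\{\E[G(\p)]/\E[G(\q)]\;:\;\p,\q\in\mathcal P,\ \Phi(\p)=\Phi(\q)\right\}.
\]
It is the best worst-case ratio between an upper and a lower bound that depend only on $\Phi$, whatever their form. Let $\mathcal P_{n,M}$ be the class of products of at most $n$ distributions, each on at most $M$ points.

In this paper, we prove that for fixed $M\ge2$, small $\eps$ and $n\ge\eps^{-3}$, the least number of additive entropies with gap at most $1+\eps$ on $\mathcal P_{n,M}$ is
\[
\Theta\left(\eps^{-2/3}\ln n\right).
\]
We begin with arbitrary distributions on $N$ points. There we give a Massey-like inequality in $O(\eps^{-2/3}\ln(N/\eps))$ R\'enyi entropies of complex order (Theorem~\ref{thm:formula}). For small $\eps$ and $N\ge\eps^{-10}$, it is optimal among continuous sums $\sum_if(p_i)$, while real orders require $\Omega(\eps^{-1}\ln N)$ entropies (Theorem~\ref{thm:optimal}). For product distributions we then reduce the dependence on $n$ from linear to logarithmic (Theorem~\ref{thm:upper}), and prove the matching converse for all additive entropies (Theorem~\ref{thm:lower}). We also show that no finite family has a bounded gap as $n\to\infty$ (Theorem~\ref{thm:few}). We end with explicit bounds for side-channel evaluations.

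Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. The constants in $O(\cdot)$ are also absolute.

\section{The Asymptotically Optimal Inequality in Several Entropies}
We look for bounds of the form $\sum_ja_j2^{R_{t_j}(\p)}+\frac12$, where
\[
R_t(\p)=\log|Z_\p(t)|^2,\qquad Z_\p(t)=\sum_xp_x^{1/2+it}.
\]
Thus $R_t=2\operatorname{Re}[(1-\alpha)H_\alpha]$ at the complex order $\alpha=\frac12+it$, and $R_0=H_{1/2}$. Each $R_t$ is additive, with the value $-\infty$ allowed.

Write $\widehat w(u)=\int w(t)e^{itu}dt$ and put
\[
W(t)=\frac1{2\pi(t^2+1/4)},\qquad K(u)=\widehat W(u)=e^{-|u|/2}.
\]
Since $\min(p_x,p_y)=\sqrt{p_xp_y}\,K(\ln(p_x/p_y))$, we have
\begin{equation}
Q(\p):=2\E[G(\p)]-1=\sum_{x,y}\min(p_x,p_y)=\int W(t)\,2^{R_t(\p)}dt.\label{eq:Q}
\end{equation}
This representation of the minimum, and its sampling at equally spaced points, are known from kernel methods~\cite{vedaldi}. We will use Poisson's formula
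\begin{equation}
h\sum_{l\in\mathbb Z}w(lh)e^{ilhu}=\sum_{j\in\mathbb Z}\widehat w(u+2\pi j/h),\qquad h>0,\label{eq:poisson}
\end{equation}
valid when $w$ is continuous and both $w$ and $\widehat w$ decay at least quadratically. To \emph{sum over pairs} will mean to set $u=\ln(p_x/p_y)$, multiply by $\sqrt{p_xp_y}$ and sum over $x,y$. This turns $e^{itu}$ into $2^{R_t(\p)}$.

\begin{lemma}\label{lem:grid}
If $\p$ has at most $N$ points, then $Q_h=h\sum_lW(lh)2^{R_{lh}(\p)}$ satisfies
\[
Q(\p)\le Q_h\le Q(\p)+\frac{2N}{e^{\pi/h}-1}.
\]
\end{lemma}
\begin{proof}
Sum~\eqref{eq:poisson} over pairs with $w=W$. The term $j=0$ gives $Q(\p)$. For $j\ge1$ we have $0\le K(u\pm2\pi j/h)\le e^{\mp u/2}e^{-\pi j/h}$, and the sum of $e^{\mp u/2}$ over pairs is at most $N$.
\end{proof}

Truncating the integral in~\eqref{eq:Q} would require a frequency range of length about $1/\eps$. The next lemma shows that most of this range can be skipped. Its exponent is that of Maiorov's theorem on sparse trigonometric approximation~\cite{maiorov}, see also~\cite{devore}. We need nonnegative weights and an error that decays in $u$, so we give a proof. Let $\Delta(t)=\max(1-|t|,0)$.

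\begin{lemma}\label{lem:sparse}
For each integer $m\ge1$ there is an even continuous $w\ge0$, supported on at most $Cm$ unit intervals, such that
\[
|K(u)-\widehat w(u)|\le\frac{Cm^{-3/2}}{1+u^2}\qquad(u\in\mathbb R).
\]
\end{lemma}
\begin{proof}
We first find numbers $a_j\ge0$ for $j>m$, at most $2m$ of them nonzero, with
\begin{equation}
\sup_u\Big|\sum_{j>m}(W(j)-a_j)\cos ju\Big|\le Cm^{-3/2}.\label{eq:sparse}
\end{equation}
Spencer's theorem~\cite{spencer} states that any $s\le d$ vectors in $[-1,1]^d$ have a signed sum of maximum norm at most $C\sqrt{s\ln(2d/s)}$. Consider the block $D<j\le2D$, where $D=2^lm$ and $l\ge0$. By Bernstein's inequality, a trigonometric polynomial of degree at most $2D$ is bounded by twice its maximum modulus on $16D$ equally spaced points.

Start from $a_j=W(j)\le D^{-2}$. Suppose that after $i$ steps at most $2^{-i}D$ coefficients of the block are nonzero, each at most $2^iD^{-2}$. Spencer's theorem, applied to the values of the nonzero $a_j\cos ju$ on the grid, gives signs $\xi_j$ with
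\[
\sup_u\Big|\sum_j\xi_ja_j\cos ju\Big|\le C2^{i/2}D^{-3/2}\sqrt{i+1}.
\]
Reversing all signs if necessary, at least half are negative. Replace $a_j$ by $(1+\xi_j)a_j$. After $2l$ steps at most $2^{-l}m$ coefficients remain, and the total error in the block is at most $Cm^{-3/2}2^{-l/2}\sqrt{l+1}$. Summing over $l$ proves~\eqref{eq:sparse}.

Let $w=W$ on $[-m,m]$. Outside this interval let $w$ be linear between integers, with $w(\pm j)=a_j$. Then
\[
W(t)-w(t)=\varrho(t)+\sum_{|j|>m}(W(j)-a_{|j|})\Delta(t-j),
\]
where $\varrho$ is the error of linear interpolation of $W$ for $|t|\ge m$, and is zero elsewhere. Since $\widehat\Delta(u)=4\sin^2(u/2)/u^2$, the transform of the sum obeys the required bound by~\eqref{eq:sparse}. On $[j,j+1]$ with $j\ge m$, the function $\varrho$ vanishes at the endpoints and $|\varrho|,|\varrho'|,|\varrho''|\le Cj^{-4}$. Integrating by parts twice on each such interval gives $|\widehat\varrho(u)|\le Cm^{-3}/(1+u^2)$.
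\end{proof}

\begin{theorem}\label{thm:formula}
Let $N\ge2$ and $0<\eps<1$. There are $k\le C\eps^{-2/3}\ln(N/\eps)$ real numbers $t_j$ and weights $a_j>0$ such that every distribution $\p$ on at most $N$ points satisfies
\[
\sum_{j=1}^ka_j2^{R_{t_j}(\p)}+\frac12\le\E[G(\p)]\le(1+\eps)\Big(\sum_{j=1}^ka_j2^{R_{t_j}(\p)}+\frac12\Big).
\]
\end{theorem}
\begin{proof}
The function $1/(1+u^2)$ is the transform of $e^{-|t|}/2$. Lemma~\ref{lem:sparse} and two applications of~\eqref{eq:poisson} therefore give
\[
\Big|h\sum_l(W-w)(lh)e^{ilhu}\Big|\le Cm^{-3/2}h\sum_le^{-|lh|}e^{ilhu}.
\]
Sum over pairs and use $e^{-|t|}\le CW(t)$. With $Q'=h\sum_lw(lh)2^{R_{lh}(\p)}$, we obtain $|Q_h-Q'|\le Cm^{-3/2}Q_h$.

Put $\delta=\eps/5$. Choose $m=O(\eps^{-2/3})$ with $Cm^{-3/2}\le\delta$, and let $\pi/h=\ln(1+2N/\delta)$. Since $Q\ge1$, Lemma~\ref{lem:grid} yields $(1-\delta)Q\le Q'\le(1+\delta)^2Q$. As $(1+\delta)^2/(1-\delta)\le1+\eps$, the expression $Q'/(2(1+\delta)^2)+1/2$ has the required properties. It has at most $Cm(1+1/h)$ nonzero weights.
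\end{proof}

For the converse we must build distributions whose entropies agree exactly. The following lemma turns a relation with real weights into one with integer multiplicities. It is a topological statement in the spirit of the Hobby--Rice theorem~\cite{hobby}.

\begin{lemma}\label{lem:round}
Let $J$ be a compact interval, $v:J\to\mathbb R^r$ continuous, and $\nu_+,\nu_-$ finite positive measures on $J$ of equal mass. There are finite multisets $A,B$ in $J$ such that
\[
\sum_{u\in A}v(u)-\sum_{u\in B}v(u)=\int v\,d\nu_+-\int v\,d\nu_-
\]
and $|\sum_Av_l-\int v_l\,d\nu_+|\le Cr^2\max|v_l|$ for each coordinate $l$. The same bound then holds for $B$ and $\nu_-$.
\end{lemma}
\begin{proof}
By Carath\'eodory's theorem we may assume that each measure has at most $r+1$ atoms. Round their weights down to obtain two multisets. Fix $u_0\in J$ and add at most $r+1$ copies of it to make their sizes equal. With $f=v-v(u_0)$, the defect $z$ in the required identity is a combination of at most $2r+2$ values of $f$, with coefficients in $[-1,1]$. If $f=0$ we are done.

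Otherwise choose a basis $f(y_1),\dots,f(y_d)$ of the span of $f(J)$ whose determinant has maximal modulus, and use it as a coordinate system. Cramer's rule gives $\|f\|_\infty\le1$ on $J$, so $\|z\|_\infty\le2r+2$. The curves
\[
\gamma_i(s)=\lfloor s\rfloor f(y_i)+f\big(u_0+(s-\lfloor s\rfloor)(y_i-u_0)\big),\qquad s\in\mathbb R,
\]
are continuous and satisfy $\|\gamma_i(s)-sf(y_i)\|_\infty\le2$. Hence $\mathbf s\mapsto z+\mathbf s-\sum_i\gamma_i(s_i)$ maps the cube $\|\mathbf s-z\|_\infty\le2d$ into itself. By Brouwer's theorem, $z=\sum_i\gamma_i(s_i)$ with all $|s_i|\le4r+2$. So $z$ is a sum of $O(r^2)$ terms $\pm(v(y)-v(u_0))$. For each term, add $y$ to one multiset and $u_0$ to the other, according to the sign.
\end{proof}

From now on $J=[\Lambda,2\Lambda]$ with $\Lambda\ge2$. We write $\langle f,g\rangle=\Lambda^{-1}\int_Jfg$, and $\|\cdot\|$ for the associated norm. Define
\[
\kappa_\omega(u)=\sum_{j\in\mathbb Z}W(j\omega)e^{ij\omega u}=\frac1\omega\sum_{j\in\mathbb Z}K(u+2\pi j/\omega),\qquad
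g_{\omega,a}(u)=\sum_{j\ge1}W(j\omega)\cos(j\omega a)\cos(j\omega u),
\]
so that
\begin{equation}
\tfrac12\big(\kappa_\omega(u+a)+\kappa_\omega(u-a)\big)=W(0)+2g_{\omega,a}(u).\label{eq:shift}
\end{equation}
The next lemma uses the classical averaging method for widths in Hilbert space~\cite{pinkus}. The shift $a$ serves to make the harmonics uncorrelated.

\begin{lemma}\label{lem:width}
Let $\Pi$ be the orthogonal projection onto a space of dimension at most $r$ of real continuous functions on $J$. For $b>0$ and $j\ge1$,
\begin{equation}
\frac1b\int_b^{2b}\|\Pi\cos(j\omega\,\cdot)\|^2d\omega\le\frac{2r}{jb\Lambda}.\label{eq:avg}
\end{equation}
Moreover, some $g=g_{\omega,a}$ with $\omega\in[1,2]$ satisfies $\|g-\Pi g\|\ge c(1+r/\Lambda)^{-3/2}$.
\end{lemma}
\begin{proof}
If $\|f\|=1$, Plancherel's theorem gives $\int_0^\infty\langle f,\cos(t\,\cdot)\rangle^2dt=\pi/(2\Lambda)$. Substituting $t=j\omega$ and summing over an orthonormal basis proves~\eqref{eq:avg}.

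The average of $\|g-\Pi g\|^2$ over $a\in[0,2\pi/\omega]$ equals
\[
\frac12\sum_{j\ge1}W(j\omega)^2\big(\|\cos(j\omega\,\cdot)\|^2-\|\Pi\cos(j\omega\,\cdot)\|^2\big).
\]
For $\omega\in[1,2]$ we have $W(j\omega)\ge cj^{-2}$ and $\|\cos(j\omega\,\cdot)\|^2\ge1/4$. Every bracket is nonnegative, and by~\eqref{eq:avg} its average over $\omega$ is at least $1/8$ when $j\ge16r/\Lambda$. Summing $j^{-4}$ over these $j$ finishes the proof.
\end{proof}

\begin{theorem}\label{thm:optimal}
There is an absolute $\eps_0>0$ with the following property. Let $0<\eps\le\eps_0$ and $N\ge\eps^{-10}$, and let $f_1,\dots,f_k$ be real continuous functions on $(0,1]$. If the sums $\sum_xf_l(p_x)$ have gap at most $1+\eps$ on the distributions with at most $N$ points, then
\[
k\ge c\,\eps^{-2/3}\ln N.
\]
If $k$ R\'enyi entropies of real order, possibly including Shannon's, have this gap, then $k\ge c\,\eps^{-1}\ln N$.
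\end{theorem}
\begin{proof}
Put $\Lambda=\frac12\ln N$. Then $\Lambda$ is large and $\eps\ge e^{-\Lambda/5}$. We may assume $k\le\Lambda/\eps$. Let $V$ be the span on $J$ of $e^{u/2}$, $e^{-u/2}$ and the functions $e^{u/2}f_l(e^{-u})$. For a multiset $A$ write $\mu_A=\sum_{u\in A}e^{-u/2}\delta_u$, and let $[\mu,\mu']=\iint K(u-u')\,d\mu(u)\,d\mu'(u')$.

Let $T$ be a multiset in $[\Lambda/2,3\Lambda]$ with $[\mu_T,\mu_T]=O(1)$, and put $\psi=K*\mu_T$. We claim that every signed measure $\sigma$ on $J$ that annihilates $V$ and has $\sum_{i\in\mathbb Z}|\sigma|([i,i+1))^2\le1$ satisfies
\begin{equation}
\Big|\int\psi\,d\sigma\Big|\le C\eps.\label{eq:claim}
\end{equation}
Apply Lemma~\ref{lem:round} to $\nu_\pm=e^{u/2}\sigma_\pm$, which have equal mass. As coordinates of $v$ take $e^{-u}$, the $f_l(e^{-u})$, $e^{-u/2}\psi(u)$, and $e^{-u/2}\Delta(u-i)$ for the integers $i$ within distance $1$ of $J$. Then $r\le C\Lambda/\eps$, so the rounding error in each of the last coordinates is at most $Cr^2e^{-\Lambda/2}\le1/\Lambda$. Because $K$ decays exponentially,
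\[
[\mu_A,\mu_A]\le C\sum_i\Big(\int\Delta(u-i)\,d\mu_A\Big)^2=O(1),
\]
and likewise for $B$. By Cauchy--Schwarz over unit intervals, $\mu_A,\mu_B,\mu_T$ have mass $O(\sqrt\Lambda)$. So each multiset has $O(\sqrt\Lambda e^{3\Lambda/2})=o(N)$ elements, and its sum of $e^{-u}$ is $O(\sqrt\Lambda e^{-\Lambda/4})=o(1)$.

Turn each of $A$, $B$, $A\cup T$, $B\cup T$ into a distribution by taking the probabilities $e^{-u}$ and one large atom with the remaining mass. The first two distributions have the same large atom and the same $k$ sums, and so do the last two. By~\eqref{eq:Q}, all four values of $Q$ are $O(1)$. The differences of $Q$ within the two pairs are
\[
[\mu_A,\mu_A]-[\mu_B,\mu_B]\qquad\text{and}\qquad[\mu_A,\mu_A]-[\mu_B,\mu_B]+2\int\psi\,d\sigma.
\]
Both are $O(\eps)$ by hypothesis, which proves~\eqref{eq:claim}.

For the first assertion, apply Lemma~\ref{lem:width} to the span of $V$ and the constants. Let $\sigma$ have density $\Lambda^{-1/2}(g-\Pi g)/\|g-\Pi g\|$. The square of this density integrates to $1$, so $\sigma$ is admissible. For each of the two progressions $\pm a+(2\pi/\omega)\mathbb Z$, put into $T$ exactly $\lfloor\Lambda^{-1/2}e^{y/2}\rfloor$ copies of each of its points $y\in[\Lambda/2,3\Lambda]$. Then $[\mu_T,\mu_T]=O(1)$, and by~\eqref{eq:shift},
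\[
\psi=\Lambda^{-1/2}\omega\,(2W(0)+4g)+O(e^{-\Lambda/4})\quad\text{on }J.
\]
Hence $\int\psi\,d\sigma=4\omega\|g-\Pi g\|+O(\eps)$. By~\eqref{eq:claim}, $(1+(k+3)/\Lambda)^{-3/2}\le C\eps$, which gives the assertion.

For real orders, let $T$ consist of $\lfloor e^{y/2}\rfloor$ copies of $y=3\Lambda/2$. Then $\psi$ is $K(\cdot-y)$ times a number in $[1/2,1]$. Every $\sigma$ of total variation at most $1$ that annihilates $V$ is admissible. By~\eqref{eq:claim} and the Hahn--Banach theorem, some $f\in V$ is within $\delta=C\eps$ of $K(\cdot-y)$ uniformly on $J$.

Put $h=32\delta\le1$. The function $2K(u)-K(u-h)-K(u+h)$ has modulus at most $h$, is at least $3h/4$ at $0$, and is nonpositive at $h$. Therefore $\tilde f(u)=2f(u)-f(u-h)-f(u+h)$ has modulus at most $2h$ on $[\Lambda+1,2\Lambda-1]$, while $|\tilde f'|\ge1/2$ somewhere in $[y,y+h]$.

Borwein and Erd\'elyi~\cite{borwein} proved that $P(u)=a_0+\sum_{j=1}^ma_je^{\lambda_ju}$, with real $a_j,\lambda_j$, satisfies $|P'(u)|\le(2m-1)\max_{[a,b]}|P|/\min(u-a,b-u)$ on $(a,b)$. Our $\tilde f$ is such a sum with $m\le k+2$. If Shannon's entropy is present, it contributes a term $ue^{-u/2}$, and $\tilde f$ is a $C^1$ limit of such sums. In both cases $1/2\le C(k+2)h/\Lambda$, as required.
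\end{proof}

Each $R_t$ is a function of two real sums, so Theorem~\ref{thm:formula} is optimal up to a constant in this range of $N$ and $\eps$.

\section{Refinement for Product Distributions}
On $\mathcal P_{n,M}$ we have $N=M^n$, so the number of entropies in Theorem~\ref{thm:formula} is linear in $n$. We now make it logarithmic.

Let $S_\p=\ln(p_X/p_{X'})$, where $X,X'$ are independent with probabilities proportional to $\sqrt{p_x}$. Its characteristic function is $F_\p(t)=Z_\p(t)Z_\p(-t)/Z_\p(0)^2$. This function is entire, takes values in $[0,1]$ on the real line, and satisfies $F_{\p\otimes\q}=F_\p F_\q$. By~\eqref{eq:Q},
\[
Q(\p)=2^{H_{1/2}(\p)}I(\p),\qquad I(\p)=\E K(S_\p)=\int WF_\p.
\]
The key observation is that $F_\p$ has few zeros near any real point where it is not negligible. We record the nearby zeros exactly and the effect of the others by a short Taylor expansion, as in the near and far field splitting of the fast multipole method~\cite{greengard}.

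\begin{lemma}\label{lem:local}
Let $M\ge2$, $\rho=1/(4\ln M)$, $\tau\in\mathbb R$ and $0<\eta\le1/2$. There are at most $C\ln(n/\eta)$ additive entropies that determine $F_\p(t)$ up to an error $\eta$, for all $\p\in\mathcal P_{n,M}$ and all real $t$ with $|t-\tau|\le\rho/32$.
\end{lemma}
\begin{proof}
Fix continuous radial functions $\chi_0,\chi_1:\mathbb C\to[0,1]$. Let $\chi_0$ equal $1$ for $|z|\le1/16$ and $0$ for $|z|\ge1/8$. Let $\chi_1$ equal $1$ for $|z|\le1/8$ and $0$ for $|z|\ge3/16$. For any finite distribution $\p$ put $f(z)=F_\p(\tau+\rho z)$, and let $\zeta$ run over the zeros of $f$ with multiplicity. The function
\[
U(z)=\ln|f(z)|-\sum_\zeta\chi_0(\zeta)\ln|z-\zeta|
\]
is subharmonic, and it is harmonic for $|z|<1/16$. Write $U(z)=\operatorname{Re}\sum_lc_lz^l$ there, with $c_0$ real. Put $s=\lceil\log(1/\eta)\rceil$, $b=n+s$ and $\ell=\lceil\log(48b/\eta)\rceil$. Our entropies are
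\[
\sum_\zeta\chi_1(\zeta),\qquad\sum_\zeta\chi_0(\zeta)\zeta^l\quad(0\le l<2s),\qquad c_l\quad(0\le l<\ell).
\]
They are real by conjugation symmetry, and additive because $F_\p$ is multiplicative. The sums over zeros are continuous in $\p$ by Hurwitz's theorem. So are the $c_l$, since they are Fourier coefficients of $U$, up to scaling, on any small circle that avoids the zeros.

If $\q$ has at most $M$ points and $0\le y\le1/2$, H\"older's inequality gives $\sum q_x^{1/2-y}\le M^{2y}\sum\sqrt{q_x}$. Also $\sum q_x^{1/2+y}\le\sum\sqrt{q_x}$. Hence $|F_\q(t)|\le M^{2\rho}<2$ for $|\operatorname{Im}t|\le\rho$. For $\p\in\mathcal P_{n,M}$, the function $f$ is thus a product of at most $n$ factors $f_i$, each bounded by $2$ on the unit disc.

Let $x$ be real with $|x|\le1/32$, and let $f_i$ have $s_i$ zeros in $|z|\le3/16$. Each corresponding Blaschke factor has modulus at most $1/4$ at $x$. So $f_i(x)\le\min(1,2\cdot4^{-s_i})\le2^{-s_i}$. Consequently, if $\sum\chi_1(\zeta)>s$, then $f(x)\le\eta$ and we take $0$ as the estimate.

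Otherwise the measure $\sum\chi_0(\zeta)\delta_\zeta$ has at most $s$ atoms. By the Vandermonde determinant, its first $2s$ moments determine it. We then know $P(x)=\prod|x-\zeta|^{\chi_0(\zeta)}\le1$, and $f(x)=P(x)e^{U(x)}$. On the unit circle $U\le n\ln2+s\ln(8/7)\le b$. By the maximum principle, $b-U$ is a nonnegative harmonic function for $|z|<1/16$.

If $c_0\le-5b$, Harnack's inequality gives $b-U(x)\ge(b-c_0)/3\ge2b$. Then $f(x)\le e^{-b}\le\eta$, and we again take $0$. If $c_0>-5b$, the coefficient bound for nonnegative harmonic functions gives $|c_l|\le12b\cdot16^l$ for $l\ge1$. The first $\ell$ terms then give $U(x)$ up to $24b2^{-\ell}\le\eta/2$. As $f(x)\le1$, this gives $f(x)$ up to $\eta$.
\end{proof}

\begin{theorem}\label{thm:upper}
For all $n\ge1$, $M\ge2$ and $0<\eps<1$, there is a family of at most
\[
C\eps^{-2/3}\ln M\,\ln(nM/\eps)
\]
additive entropies whose gap on $\mathcal P_{n,M}$ is at most $1+\eps$.
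\end{theorem}
\begin{proof}
For $w$ as in Lemma~\ref{lem:sparse}, we have $\int w=\widehat w(0)\le C$ and
\[
\Big|I(\p)-\int wF_\p\Big|\le Cm^{-3/2}\,\E\frac1{1+S_\p^2}\le Cm^{-3/2}\int e^{-|t|}F_\p(t)\,dt\le Cm^{-3/2}I(\p).
\]
Take $m=O(\eps^{-2/3})$ so that this is at most $\eps I(\p)/6$. By~\eqref{eq:arikan}, $I(\p)\ge1/(1+n\ln M)$. Cover the support of $w$ by $O(m\ln M)$ intervals of length $\rho/16$, and apply Lemma~\ref{lem:local} to each with $\eta=c\eps/(1+n\ln M)$. The resulting entropies determine $I(\p)$ with relative error at most $\eps/3$. Adding $H_{1/2}$ to the family gives a gap of at most $(1+\eps/3)/(1-\eps/3)\le1+\eps$.
\end{proof}

The converses need only binary subkeys. For $u\ge0$ let $\bb_u=(1,e^{-u})/(1+e^{-u})$. The variable $S_{\bb_u}$ equals $\pm u$ with probability $\lambda(u)/2$ each, and $0$ otherwise, where
\[
\lambda(u)=\frac1{2\cosh^2(u/4)}\in\big[\tfrac12e^{-u/2},\,2e^{-u/2}\big].
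\]
Write $\p_A=\bigotimes_{u\in A}\bb_u$, and
\[
I_\omega(\p)=\E\kappa_\omega(S_\p)=\sum_{j\in\mathbb Z}W(j\omega)F_\p(j\omega)\ge W(0).
\]
Given additive entropies $\Phi_1,\dots,\Phi_k$, put $\Lambda=0.9\ln n$. Let $V$ be the span on $J$ of
\[
1,\qquad1/\lambda(u),\qquad H_{1/2}(\bb_u)/\lambda(u),\qquad\Phi_l(\bb_u)/\lambda(u)\quad(1\le l\le k),
\]
and let $\Pi$ be the projection onto $V$. The first part of the next lemma builds two keys with equal entropies. The second shows that appending many identical subkeys turns $I$ into $I_\omega$.

\begin{lemma}\label{lem:keys}
The following hold for large $n$, with error terms that are uniform in all the data.
\begin{enumerate}
\item Let $\sigma_\pm\ge0$ be continuous on $J$, with $\sigma=\sigma_+-\sigma_-$ orthogonal to $V$ and $\langle\sigma_+,1\rangle\le\sqrt{\ln n}$. Let $g_1=1,g_2,\dots,g_m$ be continuous and bounded by $2$, with $k+m\le n^{2/9}\ln^2n$. There are multisets $A,B$ in $J$, of size at most $n/4$, such that $\p_A$ and $\p_B$ have the same $\Phi$ and $H_{1/2}$, both have $\E S^2=o(\ln^3n)$, and for each $i$,
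\[
\sum_A\lambda g_i-\sum_B\lambda g_i=\langle\sigma,g_i\rangle,\qquad\sum_A\lambda g_i=\langle\sigma_+,g_i\rangle+o(1).
\]
\item Let $d=2\pi/\omega\in[1,\frac12\ln n]$ and $\mathbf c=\bb_d^{\otimes\lfloor n/2\rfloor}$. There is $\gamma>0$ such that every $\p$ with $\E S_\p^2\le\ln^3n$ satisfies
\[
I(\p\otimes\mathbf c)=\gamma I_\omega(\p)\big(1+O(n^{-1/2})\big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For the first part, apply Lemma~\ref{lem:round} to $d\nu_\pm=\sigma_\pm\,du/(\Lambda\lambda)$, with coordinates $H_{1/2}(\bb_u)$, $\Phi_l(\bb_u)$ and $\lambda g_i$. Orthogonality to $V$ gives equal masses and equal entropies. Since $\lambda\le2n^{-0.45}$ on $J$ and $4/9<0.45$, the rounding errors for $\lambda g_i$ are $o(1)$. Taking $i=1$ gives $\sum_A\lambda=\sum_B\lambda\le\sqrt{\ln n}+1$. The remaining claims follow from $\lambda\ge n^{-0.9}/2$ on $J$ and $\E S_{\p_A}^2=\sum_A\lambda(u)u^2$.

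For the second part, write $S_{\mathbf c}=dY$. The integer variable $Y$ has characteristic function $\varphi(\theta)=(1-\lambda(d)(1-\cos\theta))^{\lfloor n/2\rfloor}\ge0$. With $L=\lfloor n/2\rfloor\lambda(d)\ge cn^{3/4}$, we have $1-L\theta^2/2\le\varphi(\theta)\le e^{-cL\theta^2}$ on $[-\pi,\pi]$. By Fourier inversion, $\pi_j=\mathbb P[Y=j]$ satisfies
\[
\pi_0\ge cL^{-1/2},\qquad0\le\pi_0-\pi_j\le Cj^2L^{-3/2}.
\]
Now $I(\p\otimes\mathbf c)=\sum_j\pi_j\E K(S_\p+jd)$ and $\sum_jj^2K(u+jd)\le C(1+u^2)$. Therefore
\[
I(\p\otimes\mathbf c)=\pi_0\big(\omega I_\omega(\p)+O(L^{-1}\ln^3n)\big).
\]
Since $\omega I_\omega(\p)\ge c/\ln n$, the claim holds with $\gamma=\pi_0\omega$.
\end{proof}

\begin{theorem}\label{thm:lower}
There is an absolute $\eps_0>0$ such that, for $0<\eps\le\eps_0$, $n\ge\eps^{-3}$ and $M\ge2$, every family of $k$ additive entropies with gap at most $1+\eps$ on $\mathcal P_{n,M}$ has
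\[
k\ge c\,\eps^{-2/3}\ln n.
\]
For each fixed $M$, this matches Theorem~\ref{thm:upper} up to a constant factor.
\end{theorem}
\begin{proof}
Here $n$ is large, and we may assume $k\le\eps^{-2/3}\ln n\le n^{2/9}\ln n$. Take $g=g_{\omega,a}$ from Lemma~\ref{lem:width}. Apply the first part of Lemma~\ref{lem:keys} with $g_2=g$ to the positive and negative parts of $\sigma=(g-\Pi g)/(10\|g-\Pi g\|)$. Then $\sum_A\lambda=\sum_B\lambda\le1/10$.

Let $P_A,P_B$ be the laws of $S_{\p_A},S_{\p_B}$, and put $\psi=(P_A-P_B)*\kappa_\omega$. This function is even and has period $2\pi/\omega\le2\pi$. For $y\in[0,2\pi]$, the keys $\p_A\otimes\bb_y\otimes\mathbf c$ and $\p_B\otimes\bb_y\otimes\mathbf c$ lie in $\mathcal P_{n,2}$ and have the same $\Phi$ and $H_{1/2}$. As $Q\ge1$, their values of $Q$, and hence of $I$, are within a factor $1+2\eps$. Since $I_\omega\le\kappa_\omega(0)\le C$, the second part of the lemma gives
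\[
|(1-\lambda(y))\psi(0)+\lambda(y)\psi(y)|=|I_\omega(\p_A\otimes\bb_y)-I_\omega(\p_B\otimes\bb_y)|\le C\eps.
\]
Taking $y=0$, and then using $\lambda(y)\ge c$, we get $\sup|\psi|\le C\eps$.

We now take logarithms in the convolution algebra of finite signed measures, with the total variation norm. The law of $S_{\bb_u}$ is $\delta_0+\lambda(u)D_u$, where $D_u=(\delta_u+\delta_{-u})/2-\delta_0$. So $P_A=e^\alpha$ and $P_B=e^\beta$, where
\[
\alpha=\sum_A\lambda(u)D_u+O(n^{-0.45}),\qquad\beta=\sum_B\lambda(u)D_u+O(n^{-0.45}).
\]
Both have norm at most $1/4$. We have $e^\alpha-e^\beta=(\alpha-\beta)*\Psi$ with $\Psi=\int_0^1e^{s\alpha+(1-s)\beta}ds$. The norm of $\Psi-\delta_0$ is at most $e^{1/4}-1<1/2$, so $\Psi$ has an inverse of norm at most $2$. Hence $\sup|(\alpha-\beta)*\kappa_\omega|\le C\eps$.

Evaluate this function at $a$. By~\eqref{eq:shift} and $\sum_A\lambda=\sum_B\lambda$, its value is
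\[
2\langle\sigma,g\rangle+O(n^{-0.45})=\tfrac15\|g-\Pi g\|+O(\eps).
\]
Thus $(1+(k+3)/\Lambda)^{-3/2}\le C\eps$, and the theorem follows.
\end{proof}

With far fewer than $\ln n$ entropies, even a constant factor is out of reach.

\begin{theorem}\label{thm:few}
Let $M\ge2$ and $k\ge1$. If $x=(\ln n)/k$ exceeds an absolute constant, then every family of $k$ additive entropies has gap at least $x/\ln^4x$ on $\mathcal P_{n,M}$. The two entropies $H_{1/2}(\p)$ and $\E S_\p^2$ have gap at most $C\ln(nM)$. In particular, for fixed $M$ and $k\ge2$, the optimal gap is $(\ln n)^{1+o(1)}$ as $n\to\infty$.
\end{theorem}
\begin{proof}
Put $s=\ln x$, $D=c_1x/s^3$ with a small absolute $c_1>0$, and $\ell=\lceil sD\rceil$. The function
\[
\xi(u)=1+2\sum_{1\le j<\ell}(1-j/\ell)\cos(j\omega a)\cos(j\omega u)
\]
is the mean of two shifted Fej\'er kernels, so it is nonnegative. Average over $a\in[0,2\pi/\omega]$ and then over $\omega\in[1/D,2/D]$. By~\eqref{eq:avg}, some choice satisfies
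\[
\|\Pi(\xi-1)\|^2\le\sum_{1\le j<\ell}\frac{4(k+3)D}{j\Lambda}\le\frac{CD\ln x}{x}\le s^{-2}.
\]
Put $\theta=-s\Pi(\xi-1)$, so $\|\theta\|\le1$. Let $\sigma_+=s\xi+\max(\theta,0)$ and $\sigma_-=s+\max(-\theta,0)$. Their difference is orthogonal to $V$, and $\langle\sigma_+,1\rangle=\langle\sigma_-,1\rangle\le s+1$. Apply the first part of Lemma~\ref{lem:keys} with the functions $1$ and $1-\cos(j\omega u)$, $1\le j\le D^2$.

We have $\ln F_{\p_A}(t)=-\sum_A\lambda(u)(1-\cos tu)+o(1)$, and likewise for $B$. The averages over $J$ of $\xi$, $\xi\cos(j\omega\,\cdot)$ and $\cos(j\omega\,\cdot)$ differ from their averages over one period $2\pi/\omega$ by $O(D/\Lambda)=O(1/s)$. It follows that
\begin{align*}
\ln F_{\p_A}(j\omega)&=-s(1-\cos j\omega a)+O(1)&&(0\le j\le D),\\
\ln F_{\p_B}(j\omega)&=-s+O(1)&&(1\le j\le D^2).
\end{align*}
The second line gives $I_\omega(\p_B)\le W(0)+CDe^{-s}+\sum_{|j|>D^2}W(j\omega)\le C$.

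Divide the circle into $\lceil\sqrt s\rceil$ equal arcs. One arc contains $j\omega a$ for at least $D/(2\sqrt s)$ integers $j\in[0,D]$. Subtracting the smallest of them gives as many integers $j\in[0,D]$ with $s(1-\cos j\omega a)\le2\pi^2$. Hence $I_\omega(\p_A)\ge cD/\sqrt s$. By the second part of Lemma~\ref{lem:keys}, the guessing entropies of $\p_A\otimes\mathbf c$ and $\p_B\otimes\mathbf c$ have ratio at least $cx/s^{7/2}\ge x/\ln^4x$. These keys have the same $\Phi$.

For the upper bound put $v=\E S_\p^2$, which is additive because $S_\p$ is symmetric. From $F_\p(t)\ge\max(0,1-vt^2/2)$ we get $I(\p)\ge c/\sqrt{1+v}$. Write $S_\p=\sum_iS_i$ over the subkeys and let $L=4\ln(nM)$. As in Lemma~\ref{lem:grid}, $\E e^{\pm S_i/2}\le M$, so $\sum_i\E[S_i^2;|S_i|>L]\le C$. For $|t|\le1/L$ this gives
\[
F_\p(t)\le\exp\Big(-\sum_i\E[1-\cos tS_i]\Big)\le Ce^{-cvt^2}.
\]
Esseen's inequality~\cite{esseen} states that $\sup_y\mathbb P[|S-y|\le L]\le CL\int_{-1/L}^{1/L}|\E e^{itS}|\,dt$ for every real random variable $S$. Since $I(\p)\le C\sup_y\mathbb P[|S_\p-y|\le1]$, we obtain $I(\p)\le CL/\sqrt{1+v}$. So $v$ and $H_{1/2}$ determine $Q$, and hence the guessing entropy, within a factor $CL$.
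\end{proof}

The two converses use only the continuity of $u\mapsto\Phi_l(\bb_u)$. They therefore apply to every method that computes $k$ continuous real statistics of each subkey and keeps only their sums, whether or not these sums come from a function of the full distribution.

\section{Application to Side-Channel Analysis}
A divide-and-conquer attack returns one list of probabilities for each key byte, and the evaluator needs the guessing entropy of their product. For this purpose we give a version of Theorem~\ref{thm:formula} with explicit constants. It uses equally spaced orders, at the price of a dependence $1/\eps$ instead of $\eps^{-2/3}$.

\subsection{Explicit bounds}
\begin{theorem}\label{thm:explicit}
Let $T>1$, $k=\lceil(T/\pi)\ln(1+2NT)\rceil$ and $h=T/k$. For $\p$ on at most $N$ points, put
\[
\underline G(\p)=\frac h\pi2^{H_{1/2}(\p)}+\frac{2h}\pi\sum_{l=1}^{k-1}\frac{2^{R_{lh}(\p)}}{1+4l^2h^2}+\frac{T-1}{2T}.
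\]
Then $\underline G(\p)\le\E[G(\p)]\le\frac T{T-1}\underline G(\p)$.
\end{theorem}
\begin{proof}
Let $Q'$ be the part of $Q_h$ with $|l|<k$, so that $2\underline G=Q'+1-1/T$. Lemma~\ref{lem:grid} gives $Q'\le Q+1/T$, which is the lower bound.

The function $W_T(t)=T/(\pi(t^2+T^2))$ is at least $TW(t)$ for $|t|\ge T$, and $\widehat{W_T}(u)=e^{-T|u|}\le K(u)$. Summing~\eqref{eq:poisson} over pairs, we get
\[
T(Q_h-Q')\le h\sum_lW_T(lh)2^{R_{lh}(\p)}\le Q_h.
\]
Hence $Q\le Q_h\le Q'T/(T-1)$, which is the upper bound.
\end{proof}

\subsection{Evaluation on one, two and 16 bytes}
The table compares the widths of the intervals guaranteed for $\log\E[G(\p)]$, using $T=16$. The entries follow from the formulas and hold for every distribution, so they do not depend on a dataset.

\begin{center}
\begin{tabular}{lccc}
\hline
Key size&Width from~\eqref{eq:arikan}&Width from Theorem~\ref{thm:explicit}&Entropies used\\
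\hline
1 byte&$>1.7$ bits&$<0.1$ bit&46\\
2 bytes&$>2.5$ bits&$<0.1$ bit&75\\
16 bytes&$>5.4$ bits&$<0.1$ bit&470\\
\hline
\end{tabular}
\end{center}

For an AES-128 key with independent bytes, the computation has $470\cdot16\cdot256<2\cdot10^6$ terms. With $T=2$, an interval of one bit needs only $58$ entropies.

\subsection{Evaluation with side information}
The bounds of Theorems~\ref{thm:formula} and~\ref{thm:explicit} are affine in the quantities $2^{R_t}$, with coefficients that do not depend on $\p$. Averaging over the leakage $Y$ gives the same bounds for the conditional guessing entropy, with $2^{R_t}$ replaced by $\E_Y|\sum_xp(x|Y)^{1/2+it}|^2$. This expectation factorizes when the pairs formed by each subkey and its leakage are independent.

\section{Conclusion}
Additive entropies can bound guessing entropy to any accuracy, but their number must grow with the key length. For $n$ independent subkeys over a fixed alphabet, small $\eps$ and $n\ge\eps^{-3}$, the number needed for a factor $1+\eps$ is of order $\eps^{-2/3}\ln n$. For arbitrary distributions on $N\ge\eps^{-10}$ points and small $\eps$, R\'enyi entropies of complex order are optimal among continuous sums $\sum_if(p_i)$, and those of real order are not.

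Three questions remain open. Theorems~\ref{thm:upper} and~\ref{thm:lower} do not match when $M$ grows. We have not determined the gap for all $k$ between $2$ and $\ln n$. Finally, it would be useful to treat the higher guessing moments and the success rate, to which~\eqref{eq:Q} does not apply.

\end{document}
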